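\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym,xspace}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\spnewtheorem*{myexample}{Running Example}{\bfseries}{\itshape}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\constraint}[1]{\mbox{\textsc{#1}}}
\newcommand{\counting}{\constraint{Counting}\xspace}
\newcommand{\nvalue}{\constraint{NValue}\xspace}
\newcommand{\alldiff}{\constraint{All-Different}\xspace}
\newcommand{\gcc}{\constraint{GCC}\xspace}
\newcommand{\softgcc}{\constraint{SoftGCC}\xspace}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\Fail}{\mathit{Fail}}
\DeclareMathOperator*{\opt}{opt}

\begin{document}
\title{Quasi-Polynomial Decomposition of\\ Counting Constraints Defined by Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the global constraints that can be checked by an automaton of
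polynomial size which reads, in value order, how often each value is used.
They include \nvalue, \gcc with arbitrary sets of cardinalities,
\constraint{Balance}, and conjunctions of any fixed number of these on one
array of variables. We prove that every such constraint has a decomposition
of quasi-polynomial size on which unit propagation achieves range
consistency, and hence bound consistency. The reason is that a logarithmic
level of local consistency solves a network built on interval counts.
Every such constraint also has a decomposition of polynomial size from which
each range consistency inference has a polynomial resolution proof.
For an upper bound on a sum of polynomially bounded occurrence costs that are
all convex or all concave, polynomial size and unit propagation suffice.
\end{abstract}

\sloppy
\section{Introduction}

Many global constraints depend only on how often each value is used. They
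limit the number of resources, the load on each resource, or the imbalance
between loads. Bessiere, Katsirelos, Narodytska, Quimper and Walsh showed that
\alldiff, \gcc \cite{bknqw-alldiff} and \nvalue \cite{bknqw-nvalue} can be
decomposed without losing bound consistency, using variables that count what
happens inside each interval of values. They ended \cite{bknqw-nvalue} with the
expectation that many other counting constraints would decompose in a similar
way, and that such decompositions would help with nogood learning.

Each of these decompositions relies on a min-max theorem for the constraint at
hand, about matchings, flows or interval graphs. These arguments do not apply
when a value must be used by either none or at least three of the variables, or
when we limit both the number of values and the individual capacity of each.
Nor would a polynomial propagator settle the matter. Domain consistency on
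\alldiff takes polynomial time, but every clausal decomposition that achieves
it has size $2^{n^{\Omega(1)}}$ \cite{bknw,matching}. We know of no earlier
result that excludes a similar lower bound for bound consistency on the two
constraints just mentioned.

We exclude it for a whole class of constraints. Take $n$ variables, $d$ values,
and any constraint given by a layered automaton of width $m$ that reads the
numbers of occurrences of $1,\ldots,d$ in this order. We make no other
assumption about the automaton, and prove the following.
\begin{itemize}
\item There is a decomposition of size $n^{O(1)}(md)^{O(\log d)}$ on which unit
propagation achieves range consistency (Theorem~\ref{t:main}). This is our main
result. It rests on a divide and conquer argument which shows that consistency
of level $O(\log d)$ solves a network of interval counts
(Theorem~\ref{t:width}).
\item There is a decomposition of size polynomial in $n$, $m$ and $d$ from
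which every failure and every pruning of range consistency has a resolution
proof of polynomial size (Theorem~\ref{t:res}).
\end{itemize}
We do not know whether polynomial size is always enough for unit propagation
alone. We prove that it is enough for an upper bound on a sum of small
occurrence costs that are all convex or all concave (Theorem~\ref{t:convex}).
This covers both halves of \nvalue, and the value based form of \softgcc, a
constraint left as future work in \cite{bknqw-nvalue}.

\section{Background}

The variables $X_1,\ldots,X_n$ take values from 1 to $d$, where $d\geq 2$. We
write $dom(X_i)$ for the current domain of $X_i$, $range(X_i)$ for the smallest
interval containing it, and $\occ_v$ for $|\{i \mid X_i=v\}|$. A constraint may
also have \emph{side variables}, like the variable $N$ of \nvalue. Their total
domain size is assumed to be polynomial in the other parameters.

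A \emph{support} is a solution of the constraint in which each $X_i$ takes a
value in $range(X_i)$ and each side variable takes a value in its domain. A
constraint is \emph{range consistent} (\emph{RC}) iff every value of every
domain occurs in a support, and \emph{bound consistent} (\emph{BC}) iff the
least and greatest values do. These are slightly stronger than the usual
notions, since we respect holes in the domains of side variables. A constraint
is \emph{domain consistent} (\emph{DC}) iff every value occurs in a solution
that respects all the domains.

In clauses, a variable $W$ is represented by propositions $[W=j]$ and
$[W\leq j]$, linked by the usual domain clauses. A \emph{domain literal} is one
of $[W\leq j]$, $\neg[W\leq j]$ and $\neg[W=j]$. It \emph{holds} iff it is true
of every value in $dom(W)$. Unit propagation on the domain clauses sets all the
domain literals that hold. A \emph{CNF decomposition} of a constraint is a set
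of clauses, containing the domain clauses and possibly using auxiliary
propositions, whose models project onto exactly the solutions of the
constraint. It \emph{achieves RC} iff, from any domains, unit propagation either
fails or stops with domains that are RC. The decomposition is posted once, and
does not depend on the current domains. Its \emph{size} is its number of
literals.

\section{\counting constraint}

A \emph{counting automaton} is a directed graph whose nodes are arranged in
layers $L_0,\ldots,L_d$. We write $\ell(p)$ for the layer of node $p$, and say
that $p$ is \emph{before} $q$ iff $\ell(p)<\ell(q)$. Each node has an integer
\emph{weight} $s(p)\in[0,n]$, the number of variables counted so far. Layer
$L_0$ has a single node, of weight 0, and all nodes of $L_d$ have weight $n$.
Edges go from one layer to the next and never decrease the weight. Each side
variable $Z$ is attached to one layer $\ell(Z)$, and each node $p$ of this layer
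specifies a value $Z(p)$. The \emph{width} $m$ is the size of the largest layer.

The \counting constraint holds iff there is a path $p_0,\ldots,p_d$ with
$s(p_v)-s(p_{v-1})=\occ_v$ for every value $v$, and $Z=Z(p_{\ell(Z)})$ for
every side variable. Any nondeterministic automaton with $Q$ states that reads
$\occ_1,\ldots,\occ_d$ unfolds into this form with $m\leq Q(n+1)$. Here are
some examples.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
constraint & a node stores its weight and & width\\ \hline
\alldiff & nothing else & $O(n)$\\
\nvalue & the number of values used & $O(n^2)$\\
\gcc with cardinality variables & the last count & $O(n^2)$\\
\constraint{Balance} & the least and greatest nonzero counts & $O(n^3)$\\
\constraint{Inter-Distance} & the last value used & $O(nd)$\\
$\sum_i X_i=N$ & the partial sum & $O(n^2d)$
\end{tabular}
\end{center}
The conjunction of two \counting constraints on the same $X_i$, each with its
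own side variables, is again a \counting constraint. We pair up nodes of equal
layer and weight, so the widths at most multiply. Our results therefore give RC
on such a conjunction as a whole.

\subsection{Simple decomposition}

The obvious way to extend \cite{bknqw-alldiff,bknqw-nvalue} is to keep a count
$O_{lu}$ for each interval, and to add a variable $Y_v$ with domain $L_v$ for
each layer:
\begin{align}
& A_{ilu}=1 \iff X_i\in[l,u] && 1\leq i\leq n,\ 1\leq l\leq u\leq d \label{e:first}\\
& \textstyle O_{lu}=\sum_{i=1}^n A_{ilu} && 1\leq l\leq u\leq d\\
& O_{lu}=s(Y_u)-s(Y_{l-1}) && 1\leq l\leq u\leq d \label{e:diff}\\
& (Y_{v-1},Y_v) \text{ is an edge} && 1\leq v\leq d \label{e:edge}\\
& Z=Z(Y_{\ell(Z)}) && \text{for each side variable } Z \label{e:last}
\end{align}
This hinders propagation.

\begin{mytheorem}\label{t:simple}
DC on constraints \eqref{e:first} to \eqref{e:last} does not imply BC on the
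\counting constraint.
\end{mytheorem}
\myproof
Take $n=2$, $d=4$, any automaton for $\occ_2+\occ_3\neq 1$, and the domains
$X_1\in\{2,3\}$, $X_2\in\{1,2,3,4\}$. Neither bound of $X_2$ has a support. Give
each $A_{ilu}$ and $O_{lu}$ the values it takes on the eight assignments within
these domains. Choose accepting paths for the tuples $(2,2)$, $(2,3)$, $(3,3)$
and $(1,4)$, and give each $Y_v$ the nodes on these paths. Then \eqref{e:edge}
is DC. The weights present in layers 1, 2 and 3 are $\{0,1\}$, $\{0,1,2\}$ and
$\{1,2\}$. These are exactly the values of $\occ_1+\cdots+\occ_v$ on the eight
assignments, so \eqref{e:first} to \eqref{e:diff} are DC too.
\myqed

\subsection{The interval network}

The variables $Y_v$ nevertheless carry all the information we need. Fix the
current domains. For $0\leq a,b\leq d$, let $C(a,b)$ be the number of variables
with $range(X_i)\subseteq[a+1,b]$. This is 0 when $a\geq b$. For a node $p$, a
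layer $t$, and a node $q$ after $p$, we define
\[
h_t(p)=s(p)+C(\ell(p),t), \qquad\qquad \sigma(p,q)=s(q)-h_{\ell(q)}(p).
\]
Thus $h_t(p)$ is the weight that $p$ demands of a later layer $t$, and
$\sigma(p,q)$ is the slack with which $q$ meets this demand. Note that
$h_t(p)=s(p)$ when $t\leq\ell(p)$. We say that $p$ and $q$ \emph{clash} iff
$\sigma(p,q)<0$. A node $p$ is \emph{live} iff $Z(p)\in dom(Z)$ for every $Z$
attached to its layer.

The \emph{interval network} is the binary network on $Y_0,\ldots,Y_d$ with the
following \emph{partial solutions}: sets of live nodes from distinct layers, no
two of which clash, in which nodes from consecutive layers are joined by an
edge. A \emph{solution} is a partial solution that meets every layer.

\begin{mylemma}\label{l:hall}
The \counting constraint has a support iff its interval network has a solution.
\end{mylemma}
\myproof
On the path of a support, $s(p_b)-s(p_a)$ is the number of variables with a
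value in $[a+1,b]$. This is at least $C(a,b)$, so the path is a solution.

Conversely, given a solution, make $s(p_v)-s(p_{v-1})$ copies of each value $v$.
There are $n$ copies in all. Take any set of variables $X_i$, and split the
union of their ranges into maximal intervals. Each range lies in one of these.
Such an interval $[a+1,b]$ contains at most $C(a,b)$ of the ranges and at least
$C(a,b)$ copies. By Hall's theorem \cite{hall}, we can match the variables
perfectly to copies within their ranges. Since the nodes are live, this
extends to a support.
\myqed

All that we need to know about ranges is the following Monge property.

\begin{mylemma}\label{l:monge}
If $p$ is before $p'$, then $h_t(p)-h_t(p')$ is nondecreasing in $t$. Hence, if
$p,p',q,q'$ lie in increasing layers, then
\begin{equation}\label{e:monge}
\sigma(p,q)+\sigma(p',q')\ \geq\ \sigma(p,q')+\sigma(p',q).
\end{equation}
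\end{mylemma}
\myproof
The difference $C(\ell(p),t)-C(\ell(p'),t)$ counts the variables with
$\ell(p)<\min(X_i)\leq\ell(p')$ and $\max(X_i)\leq t$. This cannot decrease as
$t$ grows. Comparing $t=\ell(q)$ with $t=\ell(q')$ gives \eqref{e:monge}.
\myqed

\section{A decomposition that achieves range consistency}

The constraint graph of the interval network is complete, and the constraints
between consecutive layers are arbitrary. We show that a logarithmic level of
consistency solves it all the same. We then turn this into clauses.

\subsection{Logarithmic consistency}

A \emph{$k$-consistent family} is a nonempty set $H$ of partial solutions, each
with at most $k$ nodes, that has two properties. It is closed under taking
subsets. Also, if $\tau\in H$ has fewer than $k$ nodes and misses layer $v$,
then $\tau\cup\{p\}\in H$ for some $p\in L_v$. Such a family is what remains
when strong $k$-consistency is enforced without failure \cite{kv}.

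\begin{mytheorem}\label{t:width}
Let $k\geq 3\log_{3/2}(d+1)+1$. If the interval network has a $k$-consistent
family, then it has a solution.
\end{mytheorem}
\myproof
Let $H$ be the family. We prove the following claim by induction on $|U|$.
\begin{quote}
Let $\tau\in H$, and let $U$ be a nonempty set of layers that $\tau$ misses,
with $|\tau|+3\log_{3/2}|U|+1\leq k$. Then there is a partial solution $g$ on
exactly the layers $U$ such that $\tau\cup\{w\}\in H$ for every $w\in g$.
\end{quote}
The theorem is the case $\tau=\emptyset$ and $U=\{0,\ldots,d\}$. If $|U|\leq 2$
then $|\tau|+|U|\leq k$, and we simply extend $\tau$ within $H$.

Otherwise let $U=\{u_1<\cdots<u_r\}$ with $r\geq3$. Put
$\alpha=u_{\lceil r/3\rceil}$ and $\beta=u_{\lceil 2r/3\rceil}$, so that
$\alpha<\beta<u_r$. We will pick three extremal nodes that cut $U$ into parts
which can be solved independently. Say that a node $w$ \emph{extends}
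$\rho\in H$ iff its layer is in $U$, $\rho$ misses this layer, and
$\rho\cup\{w\}\in H$. Since $|\tau|+3\leq k$, the following choices are possible.
\begin{enumerate}
\item Among the nodes in layers at most $\alpha$ that extend $\tau$, let $x$
maximize $h_\beta$.
\item Among the nodes $w$ in layers above $\alpha$ that extend $\tau\cup\{x\}$
and have $h_\beta(w)\geq h_\beta(x)$, let $y$ be one in the lowest layer. Any
node $w$ of layer $\beta$ that extends $\tau\cup\{x\}$ qualifies, because it
does not clash with $x$ and so $h_\beta(w)=s(w)\geq h_\beta(x)$. Hence $y$
exists and $\ell(y)\leq\beta$.
\item Among the nodes in layers above $\beta$ that extend $\tau\cup\{x,y\}$,
let $z$ minimize $\sigma(y,z)$.
\end{enumerate}
Let $\tau'=\tau\cup\{x,y,z\}$. Let $U_1$ be the layers of $U$ strictly between
those of $x$ and $y$, let $U_2$ be those strictly between $y$ and $z$, and let
$U_0$ be those before $x$ or after $z$. Now $U_1$ lies below $\beta$, $U_2$ lies
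above $\alpha$, and $U_0$ avoids $[\alpha,\beta]$. Each therefore has at most
$2r/3$ layers, and the claim applies to $\tau'$ and each nonempty $U_j$. Let
$g_0,g_1,g_2$ be the resulting partial solutions, with $g_j$ empty if $U_j$ is.
We put $g=g_0\cup g_1\cup g_2\cup\{x,y,z\}$.

Every node $w$ of $g_0\cup g_1\cup g_2$ extends $\tau'$, and so extends every
subset of $\tau'$. It follows that $\tau\cup\{w\}\in H$, and that all constraints
of $g$ that involve $x$, $y$ or $z$ are satisfied. By the three extremal choices,
it also follows that
\begin{align}
h_\beta(w)\leq h_\beta(x)\leq h_\beta(y) &\qquad\text{if } \ell(w)<\ell(y), \label{e:a}\\
\sigma(y,w)\geq\sigma(y,z) &\qquad\text{if } \ell(w)>\beta. \label{e:b}
\end{align}
It remains to consider nodes $p$ and $q$ from two different sets $g_j$, with
$p$ before $q$. One of $x,y,z$ lies between them, so their layers are not
consecutive. We check that they do not clash. Write $t=\ell(q)$.

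\emph{Case 1: $t\leq\beta$.} Some $e\in\{x,y\}$ lies between $p$ and $q$. By
\eqref{e:a}, $h_\beta(p)\leq h_\beta(e)$. As $p$ is before $e$ and $t\leq\beta$,
Lemma~\ref{l:monge} gives $h_t(p)\leq h_t(e)\leq s(q)$.

\emph{Case 2: $\beta<t<\ell(z)$.} Then $q\in g_2$, so $p$ is before $y$. Apply
\eqref{e:monge} to $p,y,q,z$, and then \eqref{e:b}:
\[ \sigma(p,q)\ \geq\ \sigma(p,z)+\sigma(y,q)-\sigma(y,z)\ \geq\ \sigma(p,z)\ \geq\ 0. \]

\emph{Case 3: $t>\ell(z)$ and $p\in g_2$.} Applying \eqref{e:monge} to
$y,p,z,q$ gives the same chain of inequalities as in Case 2.

\emph{Case 4: $t>\ell(z)$ and $p\in g_1$.} By \eqref{e:a},
$h_\beta(p)\leq h_\beta(x)$. As $x$ is before $p$ and $t>\beta$,
Lemma~\ref{l:monge} gives $h_t(p)\leq h_t(x)\leq s(q)$.

If $t>\ell(z)$ then $q\in g_0$, so there are no other cases. Hence $g$ is a
partial solution.
\myqed

\subsection{From consistency to clauses}

It is enough to detect the absence of a support. A \emph{checker} is a set of
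implications with a distinguished auxiliary proposition $\Fail$. Each
conclusion is an auxiliary proposition. Each premise is a possibly empty
conjunction of auxiliary propositions and domain literals. For all nonempty
domains, forward chaining from the domain literals that hold must derive
$\Fail$ iff there is no support.

\begin{mylemma}[adapted from \cite{bknw}]\label{l:copy}
If a constraint with total domain size $D$ has a checker of size $S$, then it
has a CNF decomposition of size $O(DS)$ that achieves RC.
\end{mylemma}
\myproof
For each variable $W$ and value $j$, copy the checker with fresh auxiliary
propositions, and replace the literals on $W$ by their truth values when $W=j$.
Add the clause $\Fail^{W,j}\rightarrow\neg[W=j]$, where $\Fail^{W,j}$ is the
copy of $\Fail$. Finally, add the domain clauses.

Given a solution of the constraint, make true just the auxiliary propositions
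that forward chaining derives. Then $\Fail^{W,j}$ is false whenever $W=j$, so we
have a model. Given a complete assignment that is not a solution, the copy for
$X_1$ and its assigned value yields a contradiction. Hence the clauses are a
decomposition. If unit propagation stops without failing, it has completed the
forward chaining in every copy, and so every remaining value has a support.
\myqed

Our checker first computes the interval counts. For $0\leq a<b\leq d$,
$1\leq i\leq n$ and $0\leq c\leq n$, we post
\begin{equation}\label{e:count}
\begin{gathered}
T^{ab}_{0,0}, \qquad\qquad T^{ab}_{i-1,c}\rightarrow T^{ab}_{i,c},\\
T^{ab}_{i-1,c}\wedge\neg[X_i\leq a]\wedge[X_i\leq b]\ \rightarrow\ T^{ab}_{i,c+1}.
\end{gathered}
\end{equation}
For $0\leq c\leq n+1$, forward chaining derives $T^{ab}_{n,c}$ iff
$c\leq C(a,b)$. For $p$ before $q$, we write $T_{pq}$ for
$T^{\ell(p)\ell(q)}_{n,c}$ with $c=\max(0,s(q)-s(p)+1)$. Thus $T_{pq}$ is
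derived iff $p$ and $q$ clash.

Let $k=\lceil 3\log_{3/2}(d+1)\rceil+1$. For each set $\tau$ of at most $k$
nodes from distinct layers, we introduce a proposition $R_\tau$, read as
``$\tau$ is refuted''. We take $\Fail=R_\emptyset$, and post:
\begin{align}
& \neg[Z=Z(p)]\rightarrow R_{\{p\}} && \ell(p)=\ell(Z) \label{e:r1}\\
& R_{\{p,q\}} && \ell(q)=\ell(p)+1,\ (p,q)\text{ not an edge}\\
& T_{pq}\rightarrow R_{\{p,q\}} && \ell(p)<\ell(q) \label{e:r3}\\
& R_\tau\rightarrow R_{\tau\cup\{p\}} && |\tau|<k,\ \tau\text{ misses layer }\ell(p) \label{e:r4}\\
& \textstyle\bigwedge_{p\in L_v}R_{\tau\cup\{p\}}\rightarrow R_\tau && |\tau|<k,\ \tau\text{ misses layer } v \label{e:r5}
\end{align}

\begin{myexample}
Take the constraint and domains from the proof of Theorem~\ref{t:simple}, and
suppose that every node lies on a path from $L_0$ to $L_4$. In the copy for
$X_2=1$ we have $C(0,1)=C(1,3)=1$. Nodes of weight 0 in $L_1$ clash with the
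only node of $L_0$, and are refuted. Take any other $p\in L_1$ and any
$q\in L_3$. Either they clash, or $s(q)-s(p)=1$ and no node of $L_2$ is joined to
both. In each case $\{p,q\}$ is refuted. By \eqref{e:r5}, so is $\{p\}$, and then
$\emptyset$. The value 1 is pruned from $X_2$.
\end{myexample}

We now prove that no pruning is lost in general.

\begin{mytheorem}\label{t:main}
Every \counting constraint with $n$ variables, $d$ values and width $m$ has a
CNF decomposition of size $n^{O(1)}(md)^{O(\log d)}$ that achieves RC. It can be
built from the automaton in time polynomial in this bound.
\end{mytheorem}
\myproof
We show that \eqref{e:count} to \eqref{e:r5} form a checker. If there is a
support, then the interval network has a solution $g$ by Lemma~\ref{l:hall}. No
subset of $g$ is ever refuted. Indeed, \eqref{e:r1} to \eqref{e:r3} refute no
such subset, whilst \eqref{e:r4} and \eqref{e:r5} can refute one only if another
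was refuted earlier. So $R_\emptyset$ is not derived.

Conversely, suppose that $R_\emptyset$ is not derived, and let $H$ contain the
sets $\tau$ that are not refuted. It is nonempty, and closed under subsets by
\eqref{e:r4}. Its members are therefore partial solutions, by \eqref{e:r1} to
\eqref{e:r3}. It has the extension property by \eqref{e:r5}. So $H$ is a
$k$-consistent family, and Theorem~\ref{t:width} and Lemma~\ref{l:hall} give a
support.

Constraints \eqref{e:count} have size $O(n^2d^2)$. There are at most
$(m(d+1)+1)^k$ sets $\tau$, and each contributes $O(md)$ literals to
\eqref{e:r4} and \eqref{e:r5}. The other implications have polynomial size.
Lemma~\ref{l:copy} completes the proof.
\myqed

We cannot replace RC by DC in this theorem. \alldiff is a \counting constraint
of width $n+1$. A CNF decomposition that achieves DC on it yields a monotone
circuit for bipartite perfect matching that is only polynomially larger
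\cite{bknw}, and such circuits have size $2^{n^{\Omega(1)}}$ \cite{matching}.

\section{Smaller decompositions}

We can reach polynomial size for constraints of the form
\begin{equation}\label{e:cost}
\textstyle\sum_{v=1}^d f_v(\occ_v)\ \leq\ N,
\end{equation}
where the functions $f_v:\{0,\ldots,n\}\rightarrow\{0,\ldots,F\}$ are all convex
or all concave, and $N\in[0,dF]$. \constraint{AtMostNValue} has the concave cost
$\min(c,1)$. \constraint{AtLeastNValue} has the convex cost $\max(c-1,0)$, with
$n-N$ in place of $N$. The value based \softgcc \cite{softgcc} has the convex
cost $\max(0,l_v-c,c-u_v)$. Bounding the number of equal pairs of variables is
a convex case, and bounding the number of unequal pairs is a concave one.

We treat both cases together by giving each value an integer \emph{price}
$\lambda_v\in[-F,F]$. In the concave case, let $\opt$ stand for $\min$ and put
$\gamma_v(\lambda)=\max_c(f_v(c)-\lambda c)$. In the convex case, let $\opt$
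stand for $\max$ and put $\gamma_v(\lambda)=\min_c(f_v(c)-\lambda c)$. The convex
half of the next lemma is the usual duality for minimum cost flows.

\begin{mylemma}\label{l:price}
The least value of $\sum_v f_v(\occ_v)$ over assignments within the ranges is
\[ \opt_{\lambda_1,\ldots,\lambda_d}\ \Big(\sum_{v=1}^d \gamma_v(\lambda_v)+\sum_{i=1}^n\ \min_{v\in range(X_i)}\lambda_v\Big). \]
\end{mylemma}
\myproof
In the concave case $f_v(c)=\min_\lambda(\gamma_v(\lambda)+\lambda c)$, since the
slopes of $f_v$ are integers in $[-F,F]$. We exchange the minimum over prices
with the minimum over assignments. For fixed prices, each variable takes a
cheapest value in its range.

In the convex case $f_v(c)\geq \gamma_v(\lambda)+\lambda c$, so all prices give a
lower bound. To attain it, take an optimal assignment. Draw an arc from $v$ to
$w$ if some variable with value $v$ has $w$ in its range. For each used value
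$v$, let $\delta_v=f_v(\occ_v)-f_v(\occ_v-1)$. Let $\lambda_w$ be the greatest
$\delta_v$ over the used values $v$ from which $w$ can be reached, including
$w$ itself, or $-F$ if there is none. Shifting variables along a simple path
moves one occurrence from $v$ to $w\neq v$. Hence optimality gives
$\delta_v\leq f_w(\occ_w+1)-f_w(\occ_w)$. Together with convexity, this places
$\lambda_w$ between the left and right slopes of $f_w$ at $\occ_w$, where these
exist. So $f_w(\occ_w)=\gamma_w(\lambda_w)+\lambda_w\occ_w$. Prices do not
decrease along arcs, so each variable takes a cheapest value in its range, and
the bound is attained.
\myqed

We compute this optimum with one pyramid of variables $M_{ab\lambda}$ for each
price. Let $M_{aa\lambda}=0$. For $0\leq a<b\leq d$ and $-F\leq\lambda\leq F$, let
\begin{equation}\label{e:pyr}
M_{ab\lambda}=\opt\Big(C(a,b)+M_{ab(\lambda+1)},\ \
\opt_{a<v\leq b}\big(M_{a(v-1)\lambda}+\gamma_v(\lambda)+M_{vb\lambda}\big)\Big),
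\end{equation}
where the first term is omitted when $\lambda=F$.

\begin{mytheorem}\label{t:convex}
If the $f_v$ are all convex or all concave, then constraint \eqref{e:cost} has
a CNF decomposition of size polynomial in $n$, $d$ and $F$ that achieves RC.
\end{mytheorem}
\myproof
We claim that $M_{ab\lambda}$ is the optimum, over prices in $[\lambda,F]$ for
the values $a+1,\ldots,b$, of
\[ \sum_{a<v\leq b}\gamma_v(\lambda_v)\ +\sum_{range(X_i)\subseteq[a+1,b]}\Big(\min_{v\in range(X_i)}\lambda_v-\lambda\Big). \]
Use induction on $b-a$, and then downwards on $\lambda$. The choices in which
all prices exceed $\lambda$ give the first term of \eqref{e:pyr}. In any other
choice, some value $v$ has price $\lambda$. Variables whose range contains $v$
then contribute 0, and the two sides of $v$ are independent. This gives the
second term. By Lemma~\ref{l:price}, there is thus no support iff
$M_{0d(-F)}-nF>\max(N)$.

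Equation \eqref{e:pyr} applies only sums, minima and maxima to constants and to
the counts $C(a,b)$. All its terms are integers of absolute value $O(ndF)$. For
each term $A$ and each $c$ in this range, introduce a proposition $[A\geq c]$.
Those of the counts are supplied by \eqref{e:count}, and those that are true of
a constant are posted as facts. We post $[A\geq c]\rightarrow[A\geq c-1]$ for
every term, and $[A\geq c]\wedge[B\geq c']\rightarrow[A+B\geq c+c']$ for every
sum. A minimum is at least $c$ if all its arguments are, and a maximum is at
least $c$ if one of them is. Forward chaining then derives $[A\geq c]$ iff
$A\geq c$. Adding $[M_{0d(-F)}\geq c+nF+1]\wedge[N\leq c]\rightarrow\Fail$ for
each $c\in[0,dF]$ gives a checker of polynomial size, and we apply
Lemma~\ref{l:copy}.
\myqed

\section{Nogood learning}

We return to arbitrary automata. A solver that learns nogoods need not be given
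the sets $\tau$ in advance. Let $\Phi$ be the following clausal form of the
simple decomposition. It has a proposition $p$ for each node. It contains the
domain clauses, the clauses \eqref{e:count}, and:
\begin{align}
& \textstyle\bigvee_{p\in L_v}p && 0\leq v\leq d \label{e:layer}\\
& \neg p\vee[Z=Z(p)] && \ell(p)=\ell(Z) \label{e:live}\\
& \neg p\vee\neg q && \ell(q)=\ell(p)+1,\ (p,q)\text{ not an edge} \label{e:noedge}\\
& \neg p\vee\neg q\vee\neg T_{pq} && \ell(p)<\ell(q) \label{e:clash}
\end{align}
This has polynomial size. Applying Lemma~\ref{l:hall} to singleton domains shows
that it is a CNF decomposition. We will show that resolution on $\Phi$ can follow
a dynamic program that considers the variables in order of their upper bounds.
Programs of this kind are familiar in scheduling \cite{bcd,even}. We allow
weakening, which can be removed from a refutation without lengthening it.

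Fix the domains. In the rest of this section all nodes are live, and
$V\leq m(d+1)$ is their number. Let $p$ be before $q$, and let $0\leq t\leq d$.
A path from $p$ to $q$ is a \emph{$t$-block} iff
\begin{enumerate}
\item[(i)] $h_t(p)\leq h_t(q)$, and $h_t(w)<h_t(p)$ for every inner node $w$, and
\item[(ii)] no node of the path in a layer at most $t$ clashes with an earlier
node of the path.
\end{enumerate}
A \emph{$t$-chain} is a concatenation of one or more $t$-blocks. The ends of
these blocks are its \emph{junctions}.

\begin{mylemma}\label{l:chain}
(a) Every $t$-chain satisfies (ii).
(b) Suppose that $t\geq1$ is not strictly between $\ell(p)$ and $\ell(q)$, and
that $h_t(p)\leq h_t(q)$. Then a $(t-1)$-chain from $p$ to $q$ whose inner
junctions $r$ all have $h_t(r)<h_t(p)$ is a $t$-block.
\end{mylemma}
\myproof
(a) Let $w$ be before $w'$ on the chain, with $t'=\ell(w')\leq t$. Let $r$ be the
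last junction before $w'$. If $w$ is not before $r$, then $w$ and $w'$ lie in one
block and do not clash. Otherwise (i) gives $h_t(w)\leq h_t(r)$, and
Lemma~\ref{l:monge} gives $h_{t'}(w)\leq h_{t'}(r)\leq s(w')$.

(b) Let $w$ be an inner node of a block that starts at $r$. Then
$h_{t-1}(w)<h_{t-1}(r)$, so $h_t(w)<h_t(r)\leq h_t(p)$ by Lemma~\ref{l:monge}.
This proves (i). Part (a) proves (ii) for layers below $t$. A node of the path
that lies in layer $t$ and has an earlier node can only be $q$. In this case
every earlier node $w$ has $h_t(w)\leq h_t(p)\leq h_t(q)=s(q)$.
\myqed

Call $(p,q)$ \emph{$t$-bad} iff $p$ is before $q$, $h_t(p)\leq h_t(q)$, and there
is no $t$-block from $p$ to $q$. Let $E_t(p,q)$ be the set of nodes $w$ in layers
strictly between those of $p$ and $q$ with $h_t(w)\geq h_t(p)$. The nogood that
we learn for a $t$-bad pair is
\[ K_t(p,q)\ =\ \neg p\vee\neg q\vee\textstyle\bigvee_{w\in E_t(p,q)}w. \]

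\begin{mylemma}\label{l:scan}
Let $p$ be before $q$, and let $B$ be a set of nodes strictly between them.
Suppose that $h_t(r)\leq h_t(q)$ for $r=p$ and for every node $r\notin B$
strictly between them. Suppose also that every $t$-chain from $p$ to $q$ has a
junction in $B$. Then $K=\neg p\vee\neg q\vee\bigvee_{w\in B}w$ can be derived
from the nogoods of the $t$-bad pairs in $O(V^2)$ steps.
\end{mylemma}
\myproof
Let $S$ contain $p$, and each node before $q$ that ends a $t$-chain from $p$ with
no junction in $B$. We derive $K\vee\neg r$ for each $r\in S$, in order of
decreasing layer. For $r=p$ this is $K$.

The pair $(r,q)$ is $t$-bad, since a $t$-block from $r$ to $q$ would complete a
chain with no junction in $B$. Start from $K_t(r,q)$, and remove the nodes
$w\in E_t(r,q)\setminus B$ in order of decreasing layer. If there is a $t$-block
from $r$ to $w$, then $w\in S$, and we resolve with $K\vee\neg w$. Otherwise
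$(r,w)$ is $t$-bad, and we resolve with $K_t(r,w)$. The positive literals of
this clause are nodes of $E_t(r,q)$ before $w$, so no removed node returns. We
end with a subclause of $K\vee\neg r$ after at most $V$ steps.
\myqed

\begin{mytheorem}\label{t:res}
Suppose that a \counting constraint has no support for some domains. Then
$\Phi$, together with the domain literals that hold, has a resolution refutation
of size polynomial in $n$, $m$ and $d$.
\end{mytheorem}
\myproof
Unit resolution with \eqref{e:live} restricts the clauses \eqref{e:layer} to
live nodes. If one becomes empty, we are done. Unit resolution with
\eqref{e:count} and \eqref{e:clash} gives $\neg p\vee\neg q$ for every clashing
pair. We now derive $K_t(p,q)$ for all $t$-bad pairs, by induction on $t$.

For $t=0$ we have $h_0=s$, and every edge is a 0-block. If $p$ and $q$ are in
consecutive layers, then $K_0(p,q)$ is therefore a clause \eqref{e:noedge}.
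Otherwise every successor of $p$ lies in $E_0(p,q)$, and we resolve the clause
\eqref{e:layer} of layer $\ell(p)+1$ with clauses \eqref{e:noedge}.

Let $t\geq1$. If $\ell(p)<t<\ell(q)$, each node $w$ of layer $t$ has
$h_t(w)=s(w)$. So it either lies in $E_t(p,q)$ or clashes with $p$, and
$K_t(p,q)$ follows from the clause \eqref{e:layer} of layer $t$. Otherwise we
apply Lemma~\ref{l:scan}, with $t-1$ in place of $t$ and with $B=E_t(p,q)$. For
$r=p$, and for each $r\notin B$ between $p$ and $q$, we have
$h_t(r)\leq h_t(p)\leq h_t(q)$. Hence $h_{t-1}(r)\leq h_{t-1}(q)$ by
Lemma~\ref{l:monge}, which is the first hypothesis. The second holds by
Lemma~\ref{l:chain}(b), as there is no $t$-block from $p$ to $q$.

Finally, let $p$ be the node of $L_0$, take any $q\in L_d$, and let $B$ be the
nodes between them that clash with $q$. We have $h_d(p)=n=h_d(q)$, and
$h_d(r)\leq n$ for each $r\notin B$ between them. There is no $d$-chain from $p$
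to $q$, since by Lemmas~\ref{l:chain}(a) and~\ref{l:hall} it would give a
support. So Lemma~\ref{l:scan} applies with $t=d$. Resolving away the nodes of
$B$ leaves $\neg p\vee\neg q$. Once we have this for all $q\in L_d$, the clauses
\eqref{e:layer} of layers $d$ and 0 give the empty clause.

After the initial unit resolutions, we have derived $O(dV^2)$ nogoods in
$O(V^2)$ steps each.
\myqed

If RC prunes a value $j$ from a variable $W$, we apply the theorem with
$dom(W)=\{j\}$. Omitting the resolutions with the assumed domain literals gives
a polynomial derivation, from $\Phi$ alone, of a clause that explains the
pruning. Clause learning with restarts simulates resolution with polynomial
overhead when it makes suitable branching decisions \cite{pd}. With such
decisions, it can therefore reproduce each RC inference from $\Phi$. We make no
claim about any particular branching heuristic.

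\section{Other related work}

The closest work is that on \alldiff, \gcc and \nvalue
\cite{bknqw-alldiff,bknqw-nvalue}, from which we take the idea of counting
variables within intervals. The link between decompositions and monotone
circuits, and the use of one checker for each value, come from \cite{bknw}.
That $k$-consistency can be written as Horn rules is standard \cite{fv,kv}.
Splitting a Monge array at an extremal entry is a classical idea in matrix
searching \cite{smawk}. In Theorem~\ref{t:width} there is no fixed array to
search, as the entries depend on the solution being built. We instead take
extrema over the consistent family.

Automata that read the \emph{variables} in order give the \constraint{Regular}
constraint \cite{pesant}, which decomposes without losing DC \cite{qw}. Such
automata need exponentially many states even for \alldiff, so those results do
not cover automata that read occurrence counts. DC on \gcc with cardinality
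variables is NP-hard \cite{egcc}. Polynomial algorithms over interval domains
are known for several particular \counting constraints, including capacitated
interval stabbing \cite{even}, scheduling unit jobs with few gaps \cite{bcd}, and
soft equality \cite{hmor}. As the case of matching shows, an algorithm does not
by itself give a decomposition.

\section{Conclusions}

We have shown that the interval decompositions of \alldiff, \gcc and \nvalue
are instances of a general phenomenon. If an automaton of polynomial size can
check a constraint by reading occurrence counts in value order, then unit
propagation on a decomposition of quasi-polynomial size achieves range
consistency. The exponential obstacle to decomposing domain consistency thus
has no counterpart for bound or range consistency anywhere in this class.
Polynomial size suffices if the inferences may be made by resolution. It also
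suffices for unit propagation on upper bounds on small convex or concave costs.

These results are theoretical, and the decomposition of Theorem~\ref{t:main} is
too large to post in practice. The decomposition $\Phi$ is far smaller, and it
would be interesting to see how often learning solvers find the nogoods of
Theorem~\ref{t:res}. The main question that we leave open is whether the
logarithm in Theorem~\ref{t:width} can be replaced by a constant. This would
make the decomposition of Theorem~\ref{t:main} polynomial.

\end{document}
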